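# Beyond the Mirror: Which Weight Decay Schedules Select the Minimum Norm?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay shapes the solution found by gradient flow even after it is switched off. A time-dependent mirror flow explains this for commuting reparameterizations, but generic matrix sensing, LoRA, attention and nonlinear networks do not commute. We determine the lasting effect of weight decay without commutativity. For wide two-homogeneous models and almost all labels, every bounded run whose weight decay vanishes with divergent integral approaches the interpolants of globally minimal norm. No monotonicity of the schedule and no small initialization are needed. For weak schedules, the result is exact at finite width, and switching off at a finite time leaves a gap that we bound. In generic matrix sensing, the flow recovers the ground truth whenever nuclear norm minimization does. For deep analytic networks, we obtain the nuclear norm optimality condition in attention and LoRA blocks. The restriction on the labels cannot be removed: an arbitrarily small ripple in a decreasing schedule can make the limit miss the minimum norm by any prescribed factor.

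## 1 Introduction

An overparameterized model can fit its training data in many ways, and regularization influences which fit is found. Let $z(w)\in\mathbb R^m$ be the outputs on the training inputs, $b$ the labels, and $r=z-b$ the residual. Gradient flow with a weight decay schedule $\alpha_t\ge0$ is

$$\dot w_t=-\nabla f(w_t)-\alpha_t\nabla h(w_t),\qquad f=\tfrac12|r|^2,\quad h=\tfrac12\|w\|^2. \tag{1}$$

Much of the theory of generalization concerns the solutions of

$$h^*=\min\{h(w): z(w)=b\}. \tag{2}$$

For matrix factorization, Eq. (2) is nuclear norm minimization. For two-layer networks, it is variation norm minimization. Neither standard choice of $\alpha$ solves it. Constant weight decay prevents interpolation. Without weight decay, the norm need not be minimized, even from vanishing initialization (Li et al., 2021).

Jacobs, Zhou and Burkholz (2025) proposed switching weight decay off during training. For commuting reparameterizations, they proved that the past schedule is stored in a Legendre function through one number, which we call the *budget*:

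$$a_t=\int_0^t\alpha_s\,ds.$$

For commuting matrix sensing, their Corollary C.3 says that the final interpolant minimizes $(2a_\infty+\mathrm{const})\|X\|_*+\operatorname{tr}(X\log X)$. It therefore solves Eq. (2) up to $O(1/a_\infty)$. Their main experiments, however, use Gaussian measurements, attention and LoRA, where this mirror flow is not available. We ask whether the budget still determines a minimum-norm bias in such models.

**Contributions:**

- We prove that vanishing weight decay with infinite budget solves Eq. (2) globally in two-homogeneous models, for bounded runs and almost all labels (Theorem 3.3 and Proposition 3.5).
- For weak schedules, we show that this holds exactly at finite width and that infinite budget is necessary. Switching off leaves a gap $O(1/a_\infty+\sqrt{\sup\alpha})$ (Theorem 3.4).
- We show that the commuting theory does not extend to all labels, however slowly the schedule decays (Theorem 3.6).
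- We deduce exact recovery in non-commuting matrix sensing, and prove a local counterpart for attention and LoRA in deep networks (Section 4).

## 2 Related Work

**Regularization.** For convex losses, vanishing Tikhonov regularization with infinite integral selects the minimum-norm minimizer (Cominetti et al., 2008). For nonconvex losses, the closest work is Boursier et al. (2025). It treats constant weight decay, tending to zero across runs, near a Morse–Bott manifold of minimizers, and obtains Riemannian norm descent and KKT points. It builds on Katzenberger (1991) and Li et al. (2022b); see also Lyu et al. (2024) and Kim (2027). We follow a single run with a measurable schedule for infinite time and reach the global minimum.

**Implicit Bias.** Gunasekar et al. (2017) conjectured that factorized gradient flow from small initialization minimizes the nuclear norm, and proved this for commuting measurements. Li et al. (2021) refuted the general conjecture. Mirror flow descriptions rest on commutativity or similar structure (Li et al., 2022a; Jacobs et al., 2025; Vega et al., 2026). Stéphanovitch and Stromme (2026) prove approximate recovery from full-rank initialization for label noise SGD with sufficiently many Gaussian measurements. They exclude saddles by the growth of an unstable direction, as we do.

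**Wide Networks.** Chizat and Bach (2018) show that, for a fixed objective, a full-support gradient flow can converge only to a global minimizer. They assume convergence; see Wojtowytsch (2020) and Petit et al. (2026) for developments. Our Lemma A.2 is a perturbed form of their escape argument. In our setting the objective changes, and the force that drives the escape tends to zero.

## 3 Theory: The Regularization Budget Without a Mirror

### 3.1 Preliminaries

A *schedule* is a bounded measurable function $\alpha\ge0$. We write $\bar\alpha=\sup_t\alpha_t$. A schedule is *vanishing* if $\alpha_t\to0$, and *switched off* if it is eventually zero. A *run* is a solution of Eq. (1).

**Definition 3.1 (Two-homogeneous model).** A neuron $u\in\mathbb R^d$ has outputs $\phi(u)\in\mathbb R^m$. The map $\phi$ is semialgebraic and positively 2-homogeneous, and its Jacobian $J$ is Lipschitz. Neurons lie in a closed semialgebraic cone $\mathcal C$ that is invariant, in both time directions, under all equations $\dot u=J(u)^\top\xi_t$. Usually $\mathcal C=\mathbb R^d$. Let $\mathbb S$ be the set of unit vectors in $\mathcal C$.

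An *initialization* is a finite nonnegative measure $\nu$ on $\mathbb S$. A *state* is a $\mathcal C$-valued $w\in L^2(\nu;\mathbb R^d)$, with outputs $z(w)=\int\phi(w)\,d\nu$. Runs start from $w_0(\theta)=\theta$.

By homogeneity, the finite network $\sum_j\phi(u_j)$ corresponds to $\nu=\sum_j|u_j|^2\delta_{u_j/|u_j|}$, and Eq. (1) is its ordinary gradient flow.

We assume that $b$ is *realizable*, meaning that an interpolant exists. The minimum $h^*$ and all statements about states range over every $\nu$, hence over every width. Let $\mathcal J$ be the Jacobian of $z$ and $K=\mathcal J\mathcal J^*$ the tangent kernel. An interpolant is *stationary* with *multiplier* $\lambda$ if $w=\mathcal J^*\lambda$. Its value of $h$ is then a *stationary value*.

**Definition 3.2.** The labels $b$ are *admissible* if:

- (N1) $K\succ0$ at every interpolant with $h>h^*$;
- (N2) stationary interpolants with the same value $h>h^*$ have the same multiplier;
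- (N3) the critical points of $f$ have only finitely many residuals.

They are *regular* if, in addition, $K\succ0$ at the interpolants with $h=h^*$.

These conditions do not involve the trajectory, and they hold for almost all labels (Proposition 3.5).

### 3.2 Main Result

**Theorem 3.3 (Vanishing weight decay).** Let $b$ be admissible and let $\nu$ have full support in $\mathbb S$. For every vanishing schedule with $a_\infty=\infty$, if the run is bounded, then

$$z(w_t)\to b\qquad\text{and}\qquad h(w_t)\to h^*.$$

Proof. See Appendix B. There are four steps. 1) All relevant quantities depend on finitely many moments, so compactness and Sard arguments are independent of the width. 2) While the residual is small, the norm is almost decreasing. 3) If the norm stalls above $h^*$, the multiplier is forced close to a single vector. 4) After the oscillations of the schedule are averaged out, this vector makes a cone of neurons grow exponentially in the budget.

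The next result treats finite width and finite budget. Its boundedness assumption concerns only the run without weight decay.

**Theorem 3.4 (Switching off).** Let $b$ be admissible, let $\nu$ have full support, and suppose that the run from $\nu$ with $\alpha\equiv0$ is bounded. For every sufficiently small $\varepsilon>0$, there are $\alpha_*,a_*,C>0$ and a weak neighborhood $\mathcal U$ of $\nu$ such that the following hold for all initializations in $\mathcal U$ and all schedules with $\bar\alpha\le\alpha_*$.

(a) If the schedule is switched off and $a_\infty\ge a_*$, the run converges to an interpolant with $h\le h^*+\varepsilon$.

(b) If the schedule is vanishing and $a_\infty=\infty$, then $z(w_t)\to b$ and $h(w_t)\to h^*$.

(c) If $b$ is regular and the schedule is switched off, the run converges to an interpolant with

$$h(w_\infty)-h^*\le C\Big(\frac1{a_\infty}+\sqrt{\bar\alpha}\Big).$$

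(d) Suppose that $b$ is regular and that not all interpolants have the same norm. If $a_\infty<\infty$, the run from $\nu$ converges to an interpolant with $h>h^*$.

Proof. See Appendix B.

Draw $N$ independent neurons from a law with finite second moment whose directions have support $\mathbb S$, and scale them by $N^{-1/2}$. The resulting initializations almost surely converge weakly to a full-support $\nu$, so they eventually lie in $\mathcal U$. In (b), a network of fixed finite width therefore reaches exactly the minimum over all widths.

### 3.3 Geometric Interpretation

Where $K\succ0$, define

$$\lambda=K^{-1}\mathcal Jw,\qquad p=\|w-\mathcal J^*\lambda\|.$$

Thus $p$ is the slope of $h$ along a level set of $z$. Eq. (1) gives two exact identities:

$$\dot r=-K(r+\alpha\lambda),\qquad \dot h-\lambda\cdot\dot r=-\alpha p^2. \tag{3}$$

The residual relaxes on the scale of time, while the norm descends on the scale of the budget. The descent of the norm is what remains of the mirror structure. It is not undone when weight decay stops, because only a small residual is then left to remove.

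### 3.4 Characterization of the Labels

**Proposition 3.5.** In every two-homogeneous model:

(a) Almost every realizable $b$ is regular. Moreover, for almost every such $b$, a full-support run with $\alpha\equiv0$ is bounded if and only if its loss tends to zero.

(b) If $K\succ0$ at every state $w\ne0$ with $z(w)=0$, then all runs are bounded, for all labels and schedules.

Proof. See Appendix C.

The commuting theory needs no exceptional set of labels. Here it is unavoidable, already in *positive semidefinite sensing*. In that model $\phi_i(u)=\frac12u^\top A_iu$, with $A_i$ symmetric. If the neurons are the columns of $U$ and $X=\frac12UU^\top$, then $z_i=\langle A_i,X\rangle$, $h=\|X\|_*$, and

$$\dot X=-SX-XS,\qquad S=\textstyle\sum_ir_iA_i+\alpha_tI. \tag{4}$$

Eq. (4) involves only the second moment of the state. Every $X_0\succ0$ arises from a full-support $\nu$, so our theorems cover every $U_0$ of full row rank.

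**Theorem 3.6 (A ripple defeats an infinite budget).** Let $M>1$ and $\ell\ge0$. There is $\omega>0$ such that, for every sufficiently small $\epsilon>0$, there are three symmetric $5\times5$ sensing matrices with the following property for $b=(1,0,0)$.

Let $\beta>0$ be any $C^1$ function with $\beta_t\to0$ and $-\dot\beta_t/\beta_t^2\to\ell$, and put

$$\alpha_t=\beta_t\Big(1+\epsilon\cos\Big(\omega\int_0^t\beta\Big)\Big).$$

This schedule is vanishing and has infinite budget. Yet, for every large $t_0$, the runs from a nonempty open set of $X_{t_0}\succ0$ converge to an interpolant whose nuclear norm is at least $Mh^*$. If $\ell>0$, the schedule is strictly decreasing on $[t_0,\infty)$.

Proof. See Appendix D.

The case $\ell>0$ covers $\beta_t=c/(1+t)$. The case $\ell=0$ covers $(1+t)^{-q}$ for $0<q<1$, as well as $1/\log(2+t)$, with one and the same instance. The mechanism is that of Kapitza's inverted pendulum (Kapitza, 1951). The ripple rotates the direction in which the norm could be lowered, and this stabilizes a saddle.

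## 4 Analysis: Effects of the Schedule

**Matrix Sensing.** For generic measurements, no assumption on the trajectory remains.

**Corollary 4.1.** Consider Eq. (4) with any $X_0\succ0$ and any vanishing schedule of infinite budget.

(a) For almost every $A=(A_1,\dots,A_m)$ and almost every realizable $b$, $X_t$ converges to the set of positive semidefinite interpolants of minimal nuclear norm.

(b) Fix $X^\natural\succeq0$ and let $b_i=\langle A_i,X^\natural\rangle$. For almost every $A$, if $X^\natural$ is the unique such minimizer, then $X_t\to X^\natural$.

In both cases Theorem 3.4(a) applies.

Proof. See Appendix C.

The flow therefore needs no more Gaussian measurements than the convex program. There is no condition on restricted isometry, on the conditioning of $X^\natural$, or on the scale of $X_0$. This is the measurement model in the sensing experiment of Jacobs et al. (2025).

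**Full-Rank LoRA.** Let $z_i=\langle A_i,PQ^\top\rangle$, where the $A_i$ are arbitrary linearly independent matrices. Then $h^*$ is the minimal nuclear norm of an interpolant.

**Corollary 4.2.** Let $P_0=0$ and $Q_0Q_0^\top\succ0$. For almost every $b$ and all sufficiently small $\bar\alpha$, Theorem 3.4(a)–(c) holds for this initialization, with $\|PQ^\top\|_*$ in place of $h$.

Proof. See Appendix C.

**Two-Layer Networks.** Definition 3.1 includes squared ReLU networks, with $\phi_i(u,v)=(u\cdot x_i)_+^2-(v\cdot x_i)_+^2$. It also includes smoothed ReLU networks in which both layers are trained from a balanced initialization:

$$\phi_i(c,v)=\tfrac c2\Big(v\cdot x_i+\sqrt{(v\cdot x_i)^2+\epsilon^2|v|^2}\Big),\qquad \mathcal C=\{|c|=|v|\}.$$

Away from $\mathcal C$, a homogeneous semialgebraic $C^2$ cutoff removes the singularity at $v=0$. Here $h^*$ is the least value of $\sum_j|c_j||v_j|$ over all interpolating networks. Theorem 3.4 and Proposition 3.5 show that, for almost all labels, if the infinitely wide network fits the data without weight decay, then wide finite networks reach $h^*$ under every sufficiently weak vanishing schedule of infinite budget.

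**Attention and LoRA in Deep Networks.** For an arbitrary architecture, Eq. (2) can have non-global local minima. A local statement remains, and it needs no alignment assumption. It covers softmax, GELU and layer normalization with a positive stabilizing constant.

**Theorem 4.3.** Let $z:\mathbb R^D\to\mathbb R^m$ be real analytic. Let $b$ be a regular value of $z$, as almost every $b$ is. Fix a schedule with $a_\infty=\infty$ and $\alpha_t=O(t^{-q})$ for some $q\in(2/3,1]$.

(a) Every bounded run with $r_t\to0$ converges to a stationary interpolant.

(b) Outside a null set of initializations, the Hessian of $h$ on the manifold $\{z=b\}$ is positive semidefinite at this limit.

(c) Suppose $z=\Psi(PQ^\top,w')$, where $\Psi$ is smooth, $P\in\mathbb R^{n_1\times k}$ and $Q\in\mathbb R^{n_2\times k}$. Let $X=PQ^\top$ at a limit as in (b), with multiplier $\lambda$. If $\operatorname{rank}X<k$ or $k\ge\min(n_1,n_2)$, then

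$$\nabla_X(\lambda\cdot\Psi)\in\partial\|X\|_*.$$

Proof. See Appendix E.

The last inclusion is the KKT condition for minimizing $\|X\|_*$ subject to exact interpolation, with no rank constraint.

## 5 Discussion

The budget governs the lasting effect of weak weight decay well beyond the mirror flow framework. For almost all labels, it drives wide two-homogeneous models to the global minimum norm, whatever the shape of the schedule. At singular interpolants the shape can matter, and no lower bound on the size of a vanishing schedule of the kind in Theorem 3.6 restores the conclusion.

Our results concern gradient flow on the square loss. The constants and the required width are not explicit. Boundedness remains a hypothesis except where we verified it, and Theorem 4.3 gives only local optimality conditions. Exact ReLU is excluded; for it, even arbitrarily wide networks can converge to spurious stationary points (Boursier and Flammarion, 2025). We do not know whether exact power laws succeed for all labels.

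## Appendix A: Framework

Differential inequalities hold almost everywhere. The constants $c,C>0$ may change between lines. We write $h_t=h(w_t)$.

**Quoted results.**

- (F1) A $C^1$ semialgebraic function has finitely many critical values. If a semialgebraic family of sets is nonempty on a set of parameters of positive measure, it has a $C^1$ selection on some open set of parameters (Bochnak et al., 1998).
- (F2) Let $F$ be analytic, or $C^1$ and semialgebraic. Given a compact set and a number $F_0$, there are $\vartheta<1$ and $C$ such that $|F-F_0|^\vartheta\le C|\nabla F|$ on that set wherever $|F-F_0|$ is sufficiently small. This is Łojasiewicz's inequality (see Bolte et al., 2007), made uniform by a finite cover. Every larger exponent also works.
- (F3) Let $z$ be a $C^1$ semialgebraic map between Euclidean spaces. For almost every $b$ there is $c>0$ such that $(1+\|w\|)^2K(w)\succeq c^2I$ whenever $|z(w)-b|\le c$ (Kurdyka et al., 2000).

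**Reduction to finite width.** By homogeneity, the triple $(z,K,h)$ of any state is the integral of $(\phi,JJ^\top,\frac12)$ against a finite measure on $\mathbb S$. By Carathéodory's theorem, it is also the triple of a network of a fixed width $N_*=N_*(m)$. In particular, the triples with $h\le R$ form a compact set, and $h^*$ is attained. "By compactness" refers to this set.

Euler's identity gives $\mathcal Jw=2z$. Hence

$$\|\nabla f\|^2=r^\top Kr,\qquad \|w-\mathcal J^*\xi\|^2=2h-4\xi\cdot z+\xi^\top K\xi,$$

and these quantities, like $\lambda$ and $p$, depend only on the triple. We can therefore apply (F1)–(F3) at width $N_*$ and use the conclusions for all states. In particular, $f$ has finitely many critical values. There are also finitely many stationary values, since these are critical values of the Lagrangian $L(w,\xi)=h-\xi\cdot r$.

**Neuron flow.** Since $\dot r=-Kr-2\alpha(r+b)$, we have $|r_t|\le\max(|r_0|,|b|)$, and runs exist for all time. Moreover $w_t=\Theta_t|_{\mathbb S}$, where $\Theta_t$ is the flow of

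$$\dot u=-J(u)^\top r_t-\alpha_tu. \tag{5}$$

The map $\Theta_t$ is positively homogeneous and maps $\mathcal C$ onto itself. It is bi-Lipschitz with constant $\exp(C\int_0^t(\alpha+|r|))$. For an open cone $O$ meeting $\mathbb S$, define

$$\mu_t(O)=\int\mathbf 1_O(w_t)|w_t|^2d\nu.$$

This is positive whenever $\nu$ has full support.

On bounded time intervals, $r_t$ and $h_t$ depend continuously on $\nu$ in the weak topology and on $\alpha$ in the supremum norm. Indeed, for two runs,

$$|r'_t-r_t|\le C\sup_{\mathbb S}|\Theta'_t-\Theta_t|+\Big|\int\phi\circ\Theta_t\,d(\nu'-\nu)\Big|.$$

The last term tends to zero uniformly in $t$ by equicontinuity, and Grönwall's inequality applies to Eq. (5).

The first lemma uses Fletcher's (1970) penalty function. It also holds in the setting of Theorem 4.3.

**Lemma A.1.** While $w$ stays in a bounded set and $K\succeq\kappa I$, the quantities $\mathcal J,K^{-1},\lambda,p^2$ have time derivatives of size $O(\alpha+|r|)$. For a suitable $C_1$, the function $V=h-\lambda\cdot r+C_1|r|^2$ satisfies $|V-h|\le C|r|$, and

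$$\tfrac d{dt}|r|\le-\kappa|r|+C\alpha, \tag{6}$$

$$\dot V\le-\alpha(p^2-C|r|). \tag{7}$$

The constants do not depend on the schedule or the width.

Proof. The first claim holds because $\|\dot w\|\le C(\alpha+|r|)$ and $\mathcal J$ is Lipschitz on bounded sets. The first identity in Eq. (3) gives Eq. (6), and hence

$$|r|^2\le C\alpha|r|-\tfrac1{2\kappa}\tfrac d{dt}|r|^2. \tag{8}$$

The second identity gives $\frac d{dt}(h-\lambda\cdot r)\le-\alpha p^2+C(\alpha+|r|)|r|$. Absorbing the term $|r|^2$ by Eq. (8) yields Eq. (7). $\square$

**Lemma A.2.** Let $\Gamma:\mathbb R^d\to\mathbb R$ be $C^1$, semialgebraic and positively 2-homogeneous, with $\max_{\mathbb S}\Gamma>0$. There are $\gamma,\epsilon>0$ such that $O=\{u:\Gamma(u)>3\gamma|u|^2\}$ meets $\mathbb S$ and the following holds.

Let $v_t$ and $\rho_t\in[0,\epsilon]$ be absolutely continuous, and let $\beta_t\ge0$ be locally integrable. Suppose

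$$\Gamma(v_{t_0})\ge2\gamma|v_{t_0}|^2>0,\qquad |\dot v-\beta\nabla\Gamma(v)|\le(\epsilon\beta-\dot\rho)|v|.$$

Then $|v_t|\ge e^{-\epsilon}|v_{t_0}|\exp(\gamma\int_{t_0}^t\beta)$.

Proof. By (F1), choose $\gamma<\frac13\max_{\mathbb S}\Gamma$ such that $\Gamma$ has no critical value in $[\gamma,2\gamma]$ on the unit sphere. Its spherical gradient is bounded by some $\Lambda$, and its squared norm is at least some $c>0$ on that band. Take $\epsilon<\min(c/\Lambda,\gamma/\Lambda,\gamma)$.

Put $g=\Gamma(v/|v|)$. In the band, $\dot g\ge c\beta-\Lambda(\epsilon\beta-\dot\rho)\ge\Lambda\dot\rho$. So $g$ can fall by at most $\Lambda\epsilon<\gamma$ during a visit to the band, and $g\ge\gamma$ throughout. Euler's identity now gives

$$\tfrac d{dt}\log|v|\ge2\beta g-\epsilon\beta+\dot\rho\ge\gamma\beta+\dot\rho.\qquad\square$$

## Appendix B: Proofs of Section 3.2

Throughout this appendix, $b$ is admissible.

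**Lemma B.1.** For a bounded run with a vanishing schedule, $r_t$ converges to the residual of a critical point of $f$. If $\nu$ has full support, then $r_t\to0$.

Proof. We have

$$\dot f\le-\tfrac12\|\nabla f\|^2+\alpha^2h. \tag{9}$$

When $f$ lies in a compact interval without critical values, $\|\nabla f\|$ is bounded below by compactness. Eventually such an interval cannot be crossed upward, so $f(w_t)$ converges. Eq. (9) then gives $\int_t^{t+1}\|\nabla f\|^2\to0$. The integrand is Lipschitz in time, so $\nabla f\to0$. The limit set of $r_t$ is connected and, by (N3), finite. Thus $r_t\to r_\infty$.

At a critical point, $0=\langle\nabla f,w\rangle=2r\cdot z$, so $-r_\infty\cdot b=|r_\infty|^2$. If $r_\infty\ne0$, the function $\Gamma=-r_\infty\cdot\phi$ has positive integral over an interpolant, and so $\max_{\mathbb S}\Gamma>0$. From a late time $t_0$, Lemma A.2 applies to Eq. (5) with $\beta=1$ and $\rho=0$. Under full support $\mu_{t_0}(O)>0$, which contradicts boundedness. $\square$

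**Lemma B.2.** For all $R\ge h^*$ and $\eta>0$ there is $\delta>0$ with the following property. In any run, if $h_{t_0}\le R$ and $|r|\le\delta$ on $[t_0,t_1]$, then $h_{t_1}\le\max(h_{t_0},h^*)+\eta$.

Proof. Choose finitely many compact intervals of positive length in $(h^*,R+\eta]$, free of stationary values, such that every $[x,x+\eta]$ with $x\in[h^*,R]$ contains one of them.

Suppose $h$ lies in one of these intervals and $|r|\le\delta$. For small $\delta$, (N1) and compactness give $K\succeq\kappa I$ and $p\ge c$. Decreasing $\delta$ further gives $\dot V\le0$. Since $|V-h|\le C\delta$, none of the intervals can be crossed upward. $\square$

**Lemma B.3.** For every $\bar h>h^*$ there are $\eta,B>0$ and an open cone $O$ meeting $\mathbb S$ with the following property. In any run, if $|h-\bar h|\le\eta$ and $|r|\le\eta$ on $[t_0,t_1]$, then

$$a_{t_1}-a_{t_0}\le B\Big(1+\log^+\frac1{\mu_{t_0}(O)}\Big).$$

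If $\bar h$ is not a stationary value, then $a_{t_1}-a_{t_0}\le B$.

Proof. For small $\eta$, (N1) makes Lemma A.1 applicable with constants independent of $\eta$. In particular $|V-\bar h|\le C\eta$. If $\bar h$ is not stationary, then $p\ge c$ by compactness, and Eq. (7) bounds the budget. So assume that $\bar h$ is stationary, with multiplier $\bar\lambda$, and that $a_{t_1}-a_{t_0}\ge1$.

*The multiplier is nearly constant.* Each $t\in[t_0,t_1]$ belongs to a subinterval $I$ of budget $\sqrt\eta$. Eq. (6) gives $\int_I(\alpha+|r|)\le C\sqrt\eta$, so $p^2$ varies by at most $C\sqrt\eta$ on $I$. Eq. (7) gives $\int_I\alpha p^2\le C\eta$. Hence $p_t^2\le C\sqrt\eta$. By compactness and (N2), $|\lambda_t-\bar\lambda|\le\sigma(\eta)$ on $[t_0,t_1]$, where $\sigma(\eta)\to0$ as $\eta\to0$.

*There is an unstable direction.* Let $\Gamma(u)=\bar\lambda\cdot\phi(u)-\frac12|u|^2$. Pairing $w=\mathcal J^*\bar\lambda$ with $w$ gives $\bar h=\bar\lambda\cdot b$. The integral of $\Gamma$ over a minimum-norm interpolant is therefore $\bar h-h^*>0$. Take $\gamma,\epsilon,O$ from Lemma A.2.

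*The schedule can be averaged out.* Substituting Eq. (3) into Eq. (5) gives

$$\dot u=\alpha\big(J(u)^\top\lambda-u\big)+J(u)^\top K^{-1}\dot r.$$

Set $v=u-J(u)^\top K^{-1}r$. Then $|v-u|\le C\eta|u|$, and

$$\dot v=\alpha\big(J(u)^\top\lambda-u\big)-\tfrac d{dt}\big[J(u)^\top K^{-1}\big]r.$$

The last term is at most $C(\alpha+|r|)|r||u|$ in norm. Since $\nabla\Gamma$ is Lipschitz, Eq. (8) yields

$$|\dot v-\alpha\nabla\Gamma(v)|\le\Big(C\big(\eta+\sigma(\eta)\big)\alpha-C'\tfrac d{dt}|r|^2\Big)|v|.$$

For small $\eta$, Lemma A.2 applies with $\beta=\alpha$ and $\rho=C'|r|^2$ to every neuron with $u_{t_0}\in O$. Integrating over these neurons gives

$$2(\bar h+\eta)\ge c\,\mu_{t_0}(O)\,e^{2\gamma(a_{t_1}-a_{t_0})}.\qquad\square$$

**Proof of Theorem 3.3.** Lemma B.1 gives $r_t\to0$, so $\liminf h_t\ge h^*$ by compactness. Lemma B.2 then gives $\limsup h_t\le\liminf h_t$. If the limit exceeded $h^*$, Lemma B.3 would apply from some time $t_0$ onward. Since $\mu_{t_0}(O)>0$, the remaining budget would be finite, a contradiction. $\square$

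**Proof of Theorem 3.4.** Fix $R>h^*$ larger than the supremum of $h$ along the unregularized run.

*Step 1: the residual stays small.* For every small $\delta>0$, there are $\tau,\alpha_*,\mathcal U$ such that

$$|r_t|\le\delta\quad\text{and}\quad h_t\le R+1\qquad\text{for all }t\ge\tau. \tag{10}$$

Take $\delta$ so small that $f$ has no critical value in $(0,\delta^2/2]$ and Lemma B.2 applies with $\eta=1$. By Lemma B.1 and continuous dependence, we can arrange $|r_\tau|<\delta/2$ and $h_\tau<R$. As long as $|r|\le\delta$, Lemma B.2 keeps $h\le R+1$. On $\{\delta/2\le|r|\le\delta,\ h\le R+1\}$, Eq. (9) gives $\dot f<0$ if $\alpha_*$ is small. So $|r|$ cannot reach $\delta$.

*Step 2: a uniform budget suffices.* We claim that $a_*,\alpha_*,\mathcal U$ can be chosen so that

$$a_t\ge a_*\quad\Longrightarrow\quad h_t\le h^*+\varepsilon. \tag{11}$$

Otherwise there are runs indexed by $k$, with $\nu^k\to\nu$ and $\bar\alpha_k\to0$, and times $T_k$ with $a_{T_k}\ge k$ and $h_{T_k}>h^*+\varepsilon$. Let $t_k(s)$ be the first time at which run $k$ has budget $s$. Since $t_k(1)\ge1/\bar\alpha_k$, Step 1 gives $\sup_{t\ge t_k(1)}|r_t|\to0$.

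Pass to a subsequence along which $h_{t_k(s)}\to H(s)$ for every positive integer $s$. By Lemma B.2, $H\ge h^*+\varepsilon$ and $H$ is nonincreasing. Let $\bar h=\lim_sH(s)$, take $\eta,B,O$ from Lemma B.3, and fix $s_0$ with $H(s_0)<\bar h+\eta$. For each $s_1>s_0$ and all large $k$, Lemma B.2 gives $|h-\bar h|\le\eta$ on $[t_k(s_0),t_k(s_1)]$. Since $s_1$ is arbitrary, Lemma B.3 forces $\mu_{t_k(s_0)}(O)\to0$.

Now use Eq. (10) with one fixed small $\delta$. For large $k$, Lemma B.2 and $h_{T_k}>h^*+\varepsilon$ give $h\ge h^*+\varepsilon/2$ on $[\tau,T_k]$. By (N1), $K\succeq\kappa I$ there. Eq. (6) then bounds $\int_0^{t_k(s_0)}|r|$ independently of $k$. So the maps $\Theta_{t_k(s_0)}$ have a common bi-Lipschitz constant $\Lambda$.

The cone $O$ contains a ball of some radius $\varrho$ centered in $\mathbb S$. Its preimage under each of these maps contains a ball of radius $\varrho/\Lambda^2$ centered in $\mathbb S$. By full support, weak convergence and a finite cover, the $\nu^k$-masses of all such balls are bounded below for large $k$. Since $|w_{t_k(s_0)}|\ge1/\Lambda$, so is $\mu_{t_k(s_0)}(O)$. This contradiction proves Eq. (11).

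*Step 3: parts (a) and (b).* After switching off, the run is a bounded gradient flow of $f$. By (F2), eventually $-\frac d{dt}(f-f_\infty)^{1-\vartheta}\ge c\|\dot w\|$, so the run converges to a critical point. By Eq. (10) this point interpolates, and Eq. (11) gives (a).

For (b), let $\varepsilon$ be so small that $(h^*,h^*+\varepsilon]$ contains no stationary value. The first part of Lemma B.1 and Eq. (10) give $r_t\to0$. As before, $h_t$ converges, and its limit lies in $[h^*,h^*+\varepsilon]$. The last assertion of Lemma B.3 excludes every limit other than $h^*$.

*Step 4: part (c).* For regular labels and small $\delta$, Eq. (10) implies $K\succeq\kappa I$ for all $t\ge\tau$. Once $a_t\ge a_*$, we have $t\ge a_*/\bar\alpha$, so Eq. (6) gives $|r_t|\le C\bar\alpha$.

For small $\varepsilon$ and $\delta$, (F2) applies to the Lagrangian at $(w,\lambda)$ and the level $h^*$. It gives $|h-\lambda\cdot r-h^*|\le C(p+|r|)$. By Eq. (7), $e=V-h^*$ therefore satisfies

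$$\dot e\le-\alpha(ce^2-C\bar\alpha).$$

Above the level $\sqrt{2C\bar\alpha/c}$, this implies $\frac d{dt}(1/e)\ge c\alpha/2$. That level cannot be crossed upward. Hence

$$e_t\le\max\Big(\sqrt{2C\bar\alpha/c},\ \frac2{c(a_t-a_*)}\Big).$$

This proves (c) when $a_\infty\ge2a_*$. For smaller budgets, use $h\le R+1$ and enlarge $C$.

*Step 5: part (d).* Eq. (6) gives $\int_0^\infty(\alpha+|r|)<\infty$. So $\Theta_t$ converges to a bi-Lipschitz homeomorphism of $\mathcal C$. The limit interpolates and is represented by a full-support measure $\nu_\infty$ on $\mathbb S$.

Suppose its norm were minimal. Perturbing it to $(1\pm s\chi)\nu_\infty$ shows that, for continuous $\chi$, $\int\chi\phi\,d\nu_\infty=0$ implies $\int\chi\,d\nu_\infty=0$. By full support, $|u|^2$ is then a linear combination of the $\phi_i(u)$ on $\mathcal C$. All interpolants would have the same norm, contrary to assumption. $\square$

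## Appendix C: Generic Labels and Matrix Sensing

**Proof of Proposition 3.5.** (a) Work at width $N_*$. By (F3), for almost every $b$ we have $K\succ0$ at all interpolants.

Suppose (N2) fails on a set of positive measure. By (F1), on an open set of labels there are two $C^1$ families of stationary interpolants with equal values of $h$ and different multipliers. For either family, differentiating $z(w(b))=b$ gives $\mathcal J\,\partial_bw=I$. Hence

$$\nabla_bh(w(b))=(\partial_bw)^\top\mathcal J^\top\lambda=\lambda.$$

The multipliers agree, a contradiction.

Similarly, along a $C^1$ family of critical points of $f$, the gradient of the critical value with respect to $b$ is $-r$. So for almost every $b$, each of the finitely many critical values has a single residual. This proves (N3).

A bounded full-support run with $\alpha\equiv0$ has $r_t\to0$ by Lemma B.1. Conversely, if $r_t\to0$, then (F3) eventually gives

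$$-\tfrac d{dt}|r|=\frac{r^\top Kr}{|r|}\ge\frac{c\|\dot w\|}{1+\|w\|}.$$

Thus $\log(1+\|w\|)$ is bounded.

(b) By homogeneity and compactness, there is $c>0$ such that $K\succeq chI$ whenever $|z|\le ch$. Along any run, $z$ is bounded. For large $h$, therefore,

$$\tfrac d{dt}(h+|r|)\le|r|(2|z|-ch)+2\alpha(|z|-h)\le0.\qquad\square$$

**Proof of Corollary 4.1.** It suffices to consider square $U$. Put $\Delta=X-X^\natural$, so that $r=A(\Delta)$. Where $\Delta\ne0$, the map $(A,U)\mapsto A(\Delta)$ is a submersion. By the parametric Sard theorem, for almost every $A$ we have $K\succ0$ at all interpolants with $X\ne X^\natural$.

The case $X^\natural=0$ verifies the hypothesis of Proposition 3.5(b), so all runs are bounded. Part (a) follows from Proposition 3.5(a) and Theorem 3.3.

For (b), we check admissibility. When $X^\natural$ is a minimizer, $h>h^*$ implies $\Delta\ne0$, so (N1) holds. For the other two conditions, repeat the selection argument with $A$ as the parameter.

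Along a $C^1$ family of stationary interpolants, $\mathcal J\,dU=-(dA)(\Delta)$, so $dh=-\lambda\cdot(dA)(\Delta)$. Two families with the same $h>0$ and with $\Delta,\Delta'\ne0$ thus satisfy $\lambda\otimes\Delta=\lambda'\otimes\Delta'$. Their multipliers are parallel, and $\lambda\cdot b=h=\lambda'\cdot b$ makes them equal. This gives (N2).

Along a family of critical points, $df=r\cdot(dA)(\Delta)$. Two families with the same positive loss satisfy $r\otimes\Delta=r'\otimes\Delta'$ and $|r|=|r'|$, so $r'=\pm r$. This gives (N3). Theorems 3.3 and 3.4 now apply. $\square$

**Proof of Corollary 4.2.** Stack $P$ and $Q$ into $U$, and let $E=\operatorname{diag}(I,-I)$. The matrix $Y=UU^\top$ solves Eq. (4) with block off-diagonal sensing matrices, which anticommute with $E$. Hence $Y_t+\epsilon e^{-2a_t}E$ solves the same equation and has the same off-diagonal block $PQ^\top$. For small $\epsilon>0$ it is positive definite at time zero, so it is a full-support run.

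When $\alpha\equiv0$, its positivity gives $Q_tQ_t^\top\succeq\epsilon I$. Since the $A_i$ are independent, $K\succeq cI$. The residual decays exponentially, and the run is bounded.

Apply Proposition 3.5(a) and Theorem 3.4 to the full-support run. For every state, $h$ is at least the nuclear norm of the matrix it represents, which gives the claims. $\square$

## Appendix D: Proof of Theorem 3.6

Since $(1/\beta)^{\boldsymbol\cdot}\to\ell$, we have $1/\beta_t=O(t)$, so the budget is infinite. Put $s=\int_0^t\beta$, $\ell_t=-\dot\beta/\beta^2$ and $\varphi(s)=1+\epsilon\cos\omega s$. A prime denotes $d/ds$. Then $\dot\alpha=\beta^2(\varphi'-\ell_t\varphi)$, which is eventually negative if $\ell>0$ and $\epsilon$ is small.

**The instance.** We use block diagonal sensing matrices. Only the corresponding diagonal blocks of $X$ then matter: three scalars $x_0,x_1,x_2$ and a $2\times2$ block $Y$. For symmetric matrices $B_0,B_1,B_2$ to be chosen, let

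$$r_0=x_0+2x_1+3x_2+\langle B_0,Y\rangle-1,\qquad r_j=x_j+\langle B_j,Y\rangle\quad(j=1,2).$$

We will have $(B_0)_{11}=M$ and $(B_1)_{11}=(B_2)_{11}=0$. Then $x=0$, $Y=\operatorname{diag}(1/M,0)$ interpolates, so $h^*\le1/M$. We show that the run converges instead to $\operatorname{diag}(1,0,0,0,0)$, which interpolates with nuclear norm one.

Rescale by $\xi_j=x_j/\beta$, $W=Y/\beta$ and $y=(r_0+\alpha)/\beta$. Eq. (4) gives $\dot x_0=-2\beta yx_0$ and

$$\begin{aligned}
\xi_j'&=\xi_j\big(\ell_t+2j\varphi-2\xi_j-2\langle B_j,W\rangle-2(j+1)y\big),\\
W'&=\ell_tW-GW-WG,\\
G&=yB_0+\varphi(I-B_0)+\textstyle\sum_{j=1}^2(\xi_j+\langle B_j,W\rangle)B_j.
\end{aligned} \tag{12}$$

The *reference system* is Eq. (12) with $y=0$ and $\ell_t=\ell$. It is periodic in $s$.

**Two phase shifts.** When $W=0$, the reference equation for $1/\xi_j$ is linear. It yields a positive periodic solution $\xi_j=\rho_j$ that is smooth in $\epsilon$. Linearizing in $\epsilon$ gives

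$$\frac{\rho_j(s)}{j+\ell/2}=1+\epsilon\operatorname{Re}\big(c_je^{i\omega s}\big)+O(\epsilon^2),\qquad c_j=\frac{2j}{2j+\ell+i\omega}.$$

Thus $\epsilon^{-1}\big(\varphi-\rho_j/(j+\ell/2)\big)\to\operatorname{Re}((1-c_j)e^{i\omega s})$ uniformly. The ratio

$$\frac{1-c_1}{1-c_2}=\frac{4+\ell+i\omega}{2+\ell+i\omega}$$

is not real. So the span of $\varphi,\rho_1,\rho_2$ contains functions $\mathsf c_\epsilon$ and $\mathsf s_\epsilon$ that converge uniformly to $\cos\omega s$ and $\sin\omega s$ as $\epsilon\to0$.

Let $D=M+\ell$ and $E=\sqrt3\,\omega/4$. We can choose the $B_j$, with the upper left entries prescribed above, such that

$$\varphi(I-B_0)+\rho_1B_1+\rho_2B_2=G_\epsilon:=\begin{pmatrix}(1-M)\varphi&E\mathsf s_\epsilon\\E\mathsf s_\epsilon&(2D+1-M)\varphi+2E\mathsf c_\epsilon\end{pmatrix}.$$

**Stabilization.** Write $\sigma=\operatorname{diag}(-1,1)$ and $\sigma_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. As $\epsilon\to0$, $G_\epsilon$ converges uniformly to

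$$G_0=(\ell+1+E\cos\omega s)I+T(s),\qquad T=D\sigma+E(\sigma\cos\omega s+\sigma_1\sin\omega s).$$

In the variable $\psi=\omega s$, the equation $v'=-Tv$ reads

$$\frac{dv}{d\psi}=-\Big(\frac{\sqrt3}4e^{\psi\Omega/2}\sigma e^{-\psi\Omega/2}+\frac D\omega\sigma\Big)v,\qquad\Omega=\sigma_1\sigma.$$

First omit the term $D\sigma/\omega$. Then $\tilde v=e^{-\psi\Omega/2}v$ satisfies $d\tilde v/d\psi=-N\tilde v$, where $N=\frac{\sqrt3}4\sigma+\frac12\Omega$ and $N^2=-I/16$. The period map is $e^{\pi\Omega}e^{-2\pi N}=4N$, which has trace zero.

Fix $\omega$ so large that the period map including $D\sigma/\omega$ has trace in $(-2,2)$. Its determinant is one, so both eigenvalues have modulus one. The Floquet exponents of $v'=-G_0v$ therefore have real part $-(\ell+1)$. Consequently $W'=\ell W-G_0W-WG_0$ is exponentially stable. By continuity of the period map, the same holds with $G_\epsilon$ for small $\epsilon$. Fix such an $\epsilon$.

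The linearization of the reference system at $(\rho_1,\rho_2,0)$ is block triangular. One diagonal block is the stable equation for $W$. The others are the scalars $\rho_j'/\rho_j-2\rho_j$, which have negative mean. So this periodic solution is exponentially stable.

Exponential stability implies stability under small persistent perturbations (Khalil, 2002, Section 9.2). Thus there is $\eta>0$ such that solutions of Eq. (12) starting within $\eta$ of the periodic solution stay within distance one of it, for as long as $|y|\le\eta$ and $|\ell_t-\ell|\le\eta$.

**Closing the estimate.** While these bounds hold, $x_1,x_2,Y$ are $O(\beta)$, and $x_0=1+O(\beta)$. Also $\dot x_1,\dot x_2,\dot Y,\dot\alpha$ are $O(\beta^2)$. Differentiating the definition of $y$ gives

$$\dot y=-(2+O(\beta))y+O(\beta).$$

For large $t_0$, therefore, $|y|$ cannot reach $\eta$ if it starts below $\eta$.

The conditions on $(\xi_1,\xi_2,W,y)$ at time $t_0$ hold on a nonempty open set of positive definite matrices. For these runs, $x_0\to1$ and all other diagonal entries tend to zero. Since $X_t\succeq0$, it follows that $X_t\to\operatorname{diag}(1,0,0,0,0)$. $\square$

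## Appendix E: Proof of Theorem 4.3

**Convergence.** Eventually $K\succeq\kappa I$, and Eq. (6) gives $|r_t|=O(t^{-q})$. By Eq. (7), for large $C$ the function $V+Ct^{1-2q}$ decreases strictly to a limit $\bar h$. Its excess $e>0$ over $\bar h$ satisfies $\dot e\le-\alpha p^2$.

Apply (F2) to the Lagrangian at the level $\bar h$. Since $q>2/3$, we can choose $\vartheta<1$ with $q+\vartheta(2q-1)>1$. With $\sigma_t=t^{-\vartheta(2q-1)}$, we obtain $e^\vartheta\le C(p+\sigma_t)$ for large $t$. Hence

$$-\tfrac d{dt}e^{1-\vartheta}\ge\frac{c\,\alpha p^2}{p+\sigma_t}\ge c\,\alpha(p-\sigma_t).$$

As $\alpha\sigma$ is integrable at infinity, $\int^\infty\alpha p<\infty$. By Eq. (3),

$$\tfrac d{dt}\big(w-\mathcal J^\top K^{-1}r\big)=-\alpha(w-\mathcal J^\top\lambda)+O\big((\alpha+|r|)|r|\big).$$

The right side is integrable, so $w_t$ converges. Infinite budget forces $p=0$ at the limit. This proves (a).

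**Avoidance of saddles.** We follow the strategy of Lee et al. (2016), with a cone estimate in place of the stable manifold theorem. Let $\bar w$ be a stationary interpolant at which the Hessian $H$ of $h$ on $\mathcal M=\{z=b\}$ has a negative eigenvalue.

Near $\bar w$, let $y(w)$ be the normal coordinates, centered at $\bar w$, of the nearest point of $\mathcal M$. Then $(y,r)$ is a chart, and $\partial y\,\mathcal J^\top=0$ on $\mathcal M$. Eq. (1) takes the form

$$\dot y=-\alpha F(y,r)+F_2(y,r),\qquad\dot r=-K(y,r)r-\alpha G(y,r).$$

The coefficients are smooth, $\partial_yF(0,0)=H$, and $F_2$ vanishes to second order in $r$.

Consider two runs that stay in a small coordinate ball $\mathcal N$ for $t\ge t_0$, with $t_0$ large. Let $\Delta y$ and $\Delta r$ be their differences, and put $\zeta=\alpha+|r|+|r'|$. Then

$$|\Delta\dot y+\alpha H\Delta y|\le(\iota\alpha+C\zeta^2)|\Delta y|+C\zeta|\Delta r|,$$

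$$\tfrac d{dt}|\Delta r|^2\le-\kappa|\Delta r|^2+C\zeta|\Delta r||\Delta y|,$$

where $\iota\to0$ as $\mathcal N$ shrinks.

Split $\Delta y=\Delta_-+\Delta_+$ along the spectral subspaces on which $H\preceq-\gamma I$ and $H\succeq0$, where $\gamma>0$. Define

$$\Phi=c_t|\Delta_-|^2-|\Delta_+|^2-|\Delta r|^2.$$

While $c_t\in[1,2]$ and $\Phi>0$, we have $|\Delta y|^2\le3|\Delta_-|^2$. For small $\iota$, Young's inequality gives

$$\dot\Phi\ge(\gamma\alpha+\dot c_t-C'\zeta^2)|\Delta_-|^2.$$

Take $c_t=1+C'\int_{t_0}^t\zeta^2$. By Eq. (6) and $\alpha\in L^2$, it stays below $2$ if $\mathcal N$ is small and $t_0$ is large. Thus $\Phi_{t_0}>0$ would imply $\dot\Phi\ge\gamma\alpha\Phi/2$ for all later times, and hence $\Phi\to\infty$. This is impossible in $\mathcal N$, so $\Phi_{t_0}\le0$ for every such pair.

The states at time $t_0$ that remain in $\mathcal N$ therefore lie on a Lipschitz graph of positive codimension, which is a null set. Countably many such balls cover all the points $\bar w$. The flow from time zero to each integer $t_0$ is a local diffeomorphism on its domain. This proves (b).

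**Factorized blocks.** We use the rank deficiency argument of Burer and Monteiro (2005). Put $\Xi=\nabla_X(\lambda\cdot\Psi)$. Stationarity reads $P=\Xi Q$ and $Q=\Xi^\top P$. Hence $P^\top P=Q^\top Q$. It follows that $P$, $Q$ and $X$ have equal rank, and that $\langle\Xi,X\rangle=\|P\|_F^2=\|X\|_*$. It remains to show $\|\Xi\|_{\mathrm{op}}\le1$.

If $\operatorname{rank}X<k$, choose a unit vector $e$ with $Pe=0$ and $Qe=0$. For any $u$ and $v$, the perturbation $(P+sue^\top,Q+sve^\top)$ changes $X$ by $s^2uv^\top$. Its direction is therefore tangent to $\mathcal M$. On tangent directions, $H$ is the Hessian of the Lagrangian. So (b) gives $|u|^2+|v|^2-2u^\top\Xi v\ge0$, and $\|\Xi\|_{\mathrm{op}}\le1$.

In the remaining case $\operatorname{rank}X=k=\min(n_1,n_2)$, say $k=n_1$. Then $P$ is invertible, and $\Xi\Xi^\top P=P$ gives $\|\Xi\|_{\mathrm{op}}=1$. $\square$
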